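# Sampled future memories give logarithmic-delay bounds for all POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Parmentier certify policies for partially observed Markov decision processes (POMDPs) with a linear relaxation that is no tighter than revealing each hidden state one step late. Longer delays give tighter bounds, but known methods for delay $k$ enumerate $(|\mathcal A||\mathcal O|)^k$ windows of actions and observations. We remove the observations from the base of this exponential, with no assumption on the POMDP. A randomized algorithm approximates the delay-$k$ bound within $\varepsilon$, in time $|\mathcal A|^{O(k)}$ times a polynomial in the instance size, $1/\varepsilon$ and the effective horizon. With a bounded number of actions, the delay reachable in polynomial time thus grows from constant to logarithmic. One sample certifies all reward functions at once. The exponent of $|\mathcal A|$ is asymptotically optimal under the strong exponential time hypothesis, and no interpolation certificate of polynomial size matches the bound.

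## 1 Introduction

Optimal policies for POMDPs are out of reach in general, so heuristic policies are judged against upper bounds. We consider finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, with $|\mathcal A|\ge2$. The state $S_0$ is drawn from a belief $b$. At time $t$, the decision maker knows $Y_t=(A_0,O_1,\dots,A_{t-1},O_t)$, chooses $A_t$ and earns $r(S_t,A_t)\in[0,1]$. Then $S_{t+1}\sim p(\cdot|S_t,A_t)$ and $O_{t+1}\sim p(\cdot|S_{t+1})$. For a discount factor $\gamma\in(0,1)$, we write
$$v^*(b)=\sup_{\text{policies}}\mathbb E\Big[\sum_{t\ge0}\gamma^t r(S_t,A_t)\Big],\qquad H=\frac1{1-\gamma}.$$

The main theorem of Cohen and Parmentier (2022) gives the inequalities
$$v_{\mathrm{SMF}(T)}(b)\le v^*(b)\le \tilde z_{\mathrm{R^c}}^{T'}(b)\le \tilde z_{\mathrm R}^{T'}(b).\tag{1}$$
The first term is the value of their rolling horizon policy. The last two are the values of a linear relaxation with horizon $T'$, with and without their valid inequalities.

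Let $z_k(b)$ be the optimal value when every state is revealed $k$ steps late. Then $z_1$ is the fast informed bound of Hauskrecht (2000), and no choice of $T'$ takes the bounds in (1) below it. Krale et al. (2025) compute $z_2$ and refine it by interpolation. They also describe longer delays, at a cost that grows by a factor $(|\mathcal A||\mathcal O|)^2$ per unit of delay, and leave open whether these bounds can be computed efficiently. We obtain the following results.

1. For every POMDP, we approximate $z_k(b)$ in time $|\mathcal A|^{O(k)}$ times a polynomial (Theorem 1). This strengthens (1) and answers the question of Krale et al.
2. The sample is drawn without knowing the reward and serves all rewards simultaneously. Like a linear relaxation, it therefore yields valid inequalities for history-dependent policies.
3. The exponent of $|\mathcal A|$ is conditionally optimal as $|\mathcal A|$ grows (Proposition 2). Unconditionally, interpolation certificates may need quasipolynomial size to match the bound (Proposition 3).

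Sampling observations in a lookahead tree goes back to Kearns et al. (2002). Our estimator adapts the multilevel scheme of Beck et al. (2023), which builds on Heinrich (2001) and Giles (2008). Controlling a maximum over actions through high moments also appears in arXiv:2612.32437. The method of Beck et al. is polynomial for fixed $\gamma$ and $|\mathcal A|$, but its exponent grows with $H$. To obtain a polynomial in $H$, we share samples between states, as in Rust (1997) and Broadie and Glasserman (2004). Our new ingredient is a reference measure that separates the revealed states from the new observations, with density at most $|\mathcal S|$ whatever the delay.

Unlike (1), our guarantee holds with high probability, and it does not come from a linear program of polynomial size. Its constants are large, and we make no claim about practical performance.

Section 2 places the delayed bounds within (1). Section 3 develops the tools, Section 4 gives the main theorem, and Section 5 shows its limits. The proofs are in Appendix A.

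## 2 Bounds from delayed states

**Words and beliefs.** A *letter* is a pair $c=(a,o)$, with matrix $M_c(s,s')=p(s'|s,a)\,p(o|s')$. Beliefs are row vectors, $e_s$ is the point mass at $s$, and $\bar b$ is the uniform belief. For a word $w=c_1\cdots c_j$, let
$$M_w=M_{c_1}\cdots M_{c_j},\qquad P_w(b)=bM_w\mathbf 1,\qquad f(b,w)=\frac{bM_w}{P_w(b)}.$$
The empty word has the identity matrix, and $P_w(s)$ stands for $P_w(e_s)$.

**The relaxation of Cohen and Parmentier.** Let $v_{\rm MDP}$ be the value function under full observation. The bound $\tilde z^T_{\rm R^c}(b)$ is the maximum of
$$\sum_{t=0}^T\gamma^t\sum_{s,a}r(s,a)\mu^t_{sa}+\gamma^{T+1}\sum_s v_{\rm MDP}(s)\mu_s^{T+1}$$
over nonnegative variables $\mu,\delta$ such that $\sum_a\delta^t_{a|o}=1$, $\delta^0_{a|o}$ does not depend on $o$, and
$$\mu^0_s=b(s),\quad \mu^t_s=\sum_a\mu^t_{sa},\quad \mu^t_{sa}=\sum_o\mu^t_{soa},\quad \mu_s^{t+1}=\sum_{s',a'}p(s|s',a')\mu^t_{s'a'},\tag{2}$$
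$$p(o|s)\mu_s^t+\delta^t_{a|o}-1\le\mu^t_{soa}\le\min\{p(o|s)\mu^t_s,\ \delta^t_{a|o}\}.\tag{3}$$
For $t\ge1$, the variables also satisfy the valid inequalities
$$\begin{gathered}\sum_{s',a'}\mu^t_{s'a'soa}=\mu^t_{soa},\qquad \sum_a\mu^t_{s'a'soa}=M_{(a',o)}(s',s)\,\mu^{t-1}_{s'a'},\\ \mu^t_{s'a'soa}=f(e_{s'},(a',o))(s)\sum_{\bar s}\mu^t_{s'a'\bar soa}.\end{gathered}\tag{4}$$
Dropping (4) gives $\tilde z^T_{\rm R}(b)$.

**Delayed policies.** For $k\ge1$, a policy is *$k$-delayed* if $A_t$ depends only on $Y_t$ and $S_0,\dots,S_{t-k}$. It sees no state before time $k$. The best value of such a policy is $z_k(b)$. Randomized policies are mixtures of deterministic ones, so we consider only the latter. We measure forgetting by
$$\phi_k=\sup\ \mathbb E\,\|f(e_s,Y_k)-f(\bar b,Y_k)\|_1,$$
where the supremum is over initial states $S_0=s$ and ordinary policies.

**Proposition 1.** *For all $b$, $k\ge1$ and $T\ge0$,*
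$$v^*(b)\le z_{k+1}(b)\le z_k(b)\le z_1(b)\le\tilde z^T_{\rm R^c}(b),$$
$$z_k(b)-v^*(b)\le\gamma^kH\min\{1,H\phi_k\}.$$

The proof uses standard arguments. The proposition explains why logarithmic delays matter: they make the gap inverse polynomial whenever $\phi_k$ decays geometrically, however close $\gamma$ is to one. Conditions for such decay are given by Kara and Yüksel (2022) and Golowich et al. (2023). We assume none of them below.

## 3 Dynamic programming on windows

### 3.1 An exact dynamic program

Add a blank letter $\circ$ with $M_\circ(s,s')=b(s')$. A *window* is a pair $x=(s_0,u)$, where $u=u_1\cdots u_k$ is a word, possibly with blanks, such that $P_u(s_0)>0$. Let $\mathcal X$ be the set of windows. Each window defines a distribution on $\mathcal S^k$:
$$\pi_x(s_1,\dots,s_k)=\frac1{P_u(s_0)}\prod_{i=1}^kM_{u_i}(s_{i-1},s_i).$$

To start the process from $x$, set $S_{-k}=s_0$ and $C_{-k+1}\cdots C_0=u$, and draw $(S_{-k+1},\dots,S_0)\sim\pi_x$. For $t\ge1$, let $C_t=(A_{t-1},O_t)$. At time $t$, the decision maker knows the letters up to $C_t$ and the states up to $S_{t-k}$. The current window is $X_t=(S_{t-k},C_{t-k+1}\cdots C_t)$. Let $x_\circ=(s_\circ,\circ^k)$ for an arbitrary state $s_\circ$.

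**Lemma 1.** *Given the information at time $t$, the law of $(S_{t-k+1},\dots,S_t)$ is $\pi_{X_t}$. The windows are the states of a finite Markov decision process, whose value function $V^\star$ satisfies $V^\star(x_\circ)=z_k(b)$.*

The linear program of this process has more than $(|\mathcal A||\mathcal O|)^k$ variables in general. We avoid writing it down.

### 3.2 Separating the observations from the window

Fix a block length $1\le\ell\le k$. Let $(\mathcal TV)(x)$ be the optimal discounted reward over $\ell$ steps from $x$, with terminal value $V$. The operator $\mathcal T$ is a $\gamma^\ell$-contraction in the supremum norm with fixed point $V^\star$, and it maps $[0,H]^{\mathcal X}$ into itself.

Put $q(w)=P_w(\bar b)$. For a window $x=(s_0,u)$, define the kernels
$$q(o|w,a)=\frac{q(w\,(a,o))}{q(w)},\qquad \pi^i_x(s'|s)=\frac{M_{u_i}(s,s')\,P_{u_{i+1}\cdots u_k}(s')}{P_{u_i\cdots u_k}(s)}.$$

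The *auxiliary game* of $(x,V)$ has one player and $\ell$ stages. At stage $i$, the player picks $a_i$. Chance then draws and shows, independently,
$$o_i\sim q(\cdot|c_1\cdots c_{i-1},a_i)\quad\text{and}\quad s_i\sim\pi^i_x(\cdot|s_{i-1}),$$
and we set $c_i=(a_i,o_i)$. Write $w=c_1\cdots c_\ell$, $u'=u_{\ell+1}\cdots u_k$ and $b'=f(e_{s_\ell},u')$. The final payoff is
$$g_{x,V}(s_\ell,w)=\frac{R_w(b')+\gamma^\ell P_w(b')\,V(s_\ell,u'w)}{q(w)},\tag{5}$$
where
$$R_w(b')=\sum_{i=1}^\ell\gamma^{i-1}\sum_s(b'M_{c_1\cdots c_{i-1}})(s)\,r(s,a_i)\,P_{c_i\cdots c_\ell}(s).$$
If $P_w(b')=0$, the payoff is zero. Otherwise $(s_\ell,u'w)$ is a window.

**Lemma 2.** *If $V\in[0,H]^{\mathcal X}$, the auxiliary game has value $(\mathcal TV)(x)$, and its payoffs lie in $[0,|\mathcal S|H]$.*

In this game, the law of the observations depends neither on $x$ nor on the states $s_i$. All windows can therefore share the same sampled words.

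### 3.3 A multilevel estimator

Consider any finite game with $\ell$ stages, each made of an action in $\mathcal A$ followed by a chance move, and with payoff $g\in[0,B]$. For each position $y$, we define random variables $Z_i(y)$. Let $Z_0(y)=0$. For $i\ge1$, let $Z_i(y)=g(y)$ if $y$ is terminal, and otherwise
$$Z_i(y)=\max_{a\in\mathcal A}\ \sum_{j=1}^i\frac1{5^{i-j}}\sum_{\nu=1}^{5^{i-j}}\big[Z_j(y_{aj\nu})-Z_{j-1}(y_{aj\nu})\big].\tag{6}$$
The $y_{aj\nu}$ are independent random successors of $y$ under action $a$, and each recursive call uses fresh randomness. Set
$$K=29\sqrt{\log_2|\mathcal A|},\qquad \Lambda=10^5\,|\mathcal A|\,(\log_2|\mathcal A|)^{3/2}.$$

**Lemma 3.** *Let $0<\tau\le B$, let $G$ be odd, and let $I=\lceil\log_2(2BK^\ell/\tau)\rceil$. The median of $G$ independent copies of $Z_I$ at the initial position is within $\tau$ of the value of the game with probability at least $1-e^{-G/8}$. Computing it takes at most $G\Lambda^\ell(4B/\tau)^3$ calls.*

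## 4 The sampled bound

Fix integers $k,d\ge1$, an accuracy $\varepsilon\in(0,1)$ and a risk $\alpha\in(0,1)$. Let
$$\ell=\lceil k/d\rceil,\qquad J=\lceil H\ln(8H/\varepsilon)\rceil,\qquad \tau=\frac{\varepsilon}{16J},\qquad B=|\mathcal S|H.$$
Let $\mathcal R$ be the set of reward functions whose values are multiples of $\varepsilon/(4H)$ in $[0,1]$. Let $G$ be the least odd integer such that
$$G\ge8\ln\big(J\,|\mathcal R|\,|\mathcal S|\,(|\mathcal A||\mathcal O|+1)^k/\alpha\big).$$

**The sample.** The shape of the call tree of (6) is deterministic, and the law of each observation depends only on the word leading to it. We can thus draw the observations before the states.

1. For each block $j=0,\dots,J-1$, independently, draw the observations of the $G$ call trees of Lemma 3. Let $\mathcal W_j$ be the set of words at their terminal positions. For $j<0$, set $\mathcal W_j=\{\circ^\ell\}$.
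2. Let $\mathcal X_j$ be the set of windows $(s,u)$ such that $u$ is a suffix of a word in the concatenation $\mathcal W_{j-d}\cdots\mathcal W_{j-1}$. For each $j<J$ and $x\in\mathcal X_j$, complete the trees of block $j$ with independent state draws from the kernels $\pi_x^i$.

**The bound.** Given a reward function $r$, we proceed deterministically.

3. Round $r$ down to $r^-\in\mathcal R$, and set $\hat V_J=0$.
4. For $j=J-1,\dots,0$ and $x\in\mathcal X_j$, evaluate the median of Lemma 3 on the trees of $(j,x)$. Use the payoff $g_{x,\hat V_{j+1}}$ for the reward $r^-$, rounded down to a multiple of $\tau$. Project the result onto $[0,H]$ and call it $\hat V_j(x)$.
5. Return $\hat z=\hat V_0(x_\circ)+\varepsilon/2$.

The data are rational. We denote by $N$ the sum of $k$, $H$, $1/\varepsilon$, $\ln(1/\alpha)$ and the binary encoding length of $(p,b,\gamma,\varepsilon)$.

**Theorem 1.** *For every POMDP, the algorithm runs in expected time*
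$$\Lambda^{(1+1/d)k}\,N^{O(d)}.$$
*With probability at least $1-\alpha$, simultaneously for all reward functions with values in $[0,1]$,*
$$z_k(b)\le\hat z\le z_k(b)+\varepsilon.\tag{7}$$
*On this event, for all $T$ and $T'$, the number $\hat u=\min\{\hat z,\tilde z^{T'}_{\rm R^c}(b)\}$ satisfies*
$$v_{\mathrm{SMF}(T)}(b)\le v^*(b)\le\hat u\le\min\big\{z_k(b)+\varepsilon,\ \tilde z^{T'}_{\rm R^c}(b)\big\}.\tag{8}$$

With $d=1$, the running time is polynomial for all $k=O(\log N/\log|\mathcal A|)$. Enumeration requires $k=O(\log N/\log(|\mathcal A||\mathcal O|))$, which is a constant when $|\mathcal O|=N^{\Omega(1)}$.

**Valid inequalities.** For a history-dependent policy, let $\mu_{sa}=\sum_t\gamma^t\,\mathbb P(S_t=s,A_t=a)$. On the event (7), all the inequalities $\sum_{s,a}r(s,a)\mu_{sa}\le\hat z(r)$ hold. The coefficients $r$ may therefore be chosen after seeing the sample, for instance by a Lagrangian or cutting plane method.

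**Finite horizon.** A problem with horizon $T\ge1$ and time-dependent rewards $r_t$ reduces to ours. Put the time in the state, take $\gamma=T/(T+1)$, use the rewards $\gamma^{T-t}r_t$, and end in a sink with no reward. The value of every policy, delayed or not, is multiplied by $\gamma^T>1/3$. Hence (7) also holds in finite horizon, with $H$ replaced by $T+1$ in the running time.

## 5 Limits of the approach and of earlier bounds

### 5.1 Optimality of the running time

We use the following consequence of the randomized strong exponential time hypothesis (SETH; see Impagliazzo and Paturi, 2001). For no $\eta>0$ can a bounded-error algorithm decide satisfiability of CNF formulas with $\nu$ variables and $\kappa$ clauses in time $2^{(1-\eta)\nu}(\nu+\kappa)^{O(1)}$.

**Proposition 2.** *Assume SETH, and fix $\eta>0$ and an integer $\lambda\ge1$. No bounded-error algorithm returns a number in $[v^*(b),z_k(b)+\varepsilon]$ in either of the following times.*

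*(a) Time $|\mathcal A|^{(1-\eta)k}N^{O(1)}$, on POMDPs with $2^\lambda$ actions and one observation.*

*(b) Time $|\mathcal O|^{(1-\eta)k}$ times a polynomial in $k$, $H$ and the encoding length of the POMDP and $\varepsilon$, on POMDPs with two actions and $2^\lambda$ observations.*

Since $\Lambda=|\mathcal A|^{1+o(1)}$ and $d$ is arbitrary, part (a) matches Theorem 1 as $|\mathcal A|\to\infty$. Part (b) shows that its dependence on $1/\varepsilon$ cannot be made polylogarithmic.

### 5.2 Comparison with interpolation

Grid and point-based methods interpolate values stored at finitely many beliefs (Lovejoy, 1991). Given a finite set $\mathcal P$ of beliefs and numbers $\bar v(\xi)$ for $\xi\in\mathcal P$, define, for every nonnegative vector $y$,
$$U(y)=\min\Big\{\sum_{\xi\in\mathcal P}\theta_\xi\bar v(\xi):\ \theta\ge0,\ \sum_{\xi\in\mathcal P}\theta_\xi\,\xi=y\Big\},$$
with $\min\emptyset=+\infty$. We call $(\mathcal P,\bar v)$ an *interpolation certificate* if
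$$\bar v(\xi)\ge\sum_s\xi(s)r(s,a)+\gamma\sum_oU(\xi M_{(a,o)})\qquad\text{for all }\xi\in\mathcal P,\ a\in\mathcal A.\tag{9}$$
Such a certificate proves that $v^*\le U$. The optimized bound of Krale et al. (2025) is no tighter than a certificate with $O(|\mathcal S||\mathcal A|^2|\mathcal O|^2)$ points (Appendix A.5).

**Proposition 3.** *Let $k$ be a positive multiple of $4$ and let $D\ge2$. There is a POMDP with two actions and $O(k^2D^2)$ states and observations such that, for every $\gamma$,*
$$z_{k+1}(b)=v^*(b)=\tfrac12\gamma^{k+1},\qquad \tilde z^T_{\rm R^c}(b)\ge z_k(b)=2v^*(b)\quad\text{for all }T.$$
*Moreover, every interpolation certificate with at most $D^{k/4}/2$ points has $U(b)\ge\frac54v^*(b)$.*

Take $D=2^k$ and $\gamma=1-1/(k+2)$. Theorem 1 with delay $k+1$ then bounds $v^*(b)$ within one percent in time $D^{O(1)}$. The bound (1) is off by a factor of at least two, and interpolation needs $D^{\Omega(\log D)}$ points to come within 25 percent.

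## A Proofs

### A.1 Proof of Proposition 1

A shorter delay allows more policies, which gives the inequalities up to $z_1$.

Fix a $1$-delayed policy, and draw an observation $O_0\sim p(\cdot|S_0)$ that the policy does not see. Let $\mu^t_s$, $\mu^t_{sa}$, $\mu^t_{soa}$ and $\mu^t_{s'a'soa}$ be the corresponding marginals of $(S_{t-1},A_{t-1},S_t,O_t,A_t)$. They satisfy (2).

Let $\delta^t_{a|o}=\mathbb P(A_t=a|O_t=o)$, using the law of $A_t$ when the conditioning event is null. As $A_0$ is constant, $\delta^0$ does not depend on $o$. Constraints (3) follow from $\mathbb P(S_t=s,O_t=o)=p(o|s)\mu_s^t$ and
$$\mu^t_{soa}\le\mathbb P(O_t=o,A_t=a)\le\delta^t_{a|o},$$
$$0\le p(o|s)\mu^t_s-\mu^t_{soa}\le\mathbb P(O_t=o,A_t\ne a)\le1-\delta^t_{a|o}.$$
Given $(S_{t-1},A_{t-1})$, the pair $(S_t,O_t)$ is independent of the earlier variables, and $A_t$ depends on this pair only through $O_t$. Hence
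$$\mu^t_{s'a'soa}=\mu^{t-1}_{s'a'}\,M_{(a',o)}(s',s)\,\theta^t(a|s',a',o)$$
for some distributions $\theta^t$ on $\mathcal A$, which gives (4). The expected reward after time $T$ is at most $\gamma^{T+1}\mathbb E\,v_{\rm MDP}(S_{T+1})$. Thus $z_1(b)\le\tilde z^T_{\rm R^c}(b)$.

Now fix a $k$-delayed policy. It acts as an ordinary policy before time $k$, so its value is at most $v^*(b)+\gamma^kH$.

Let $\beta_t$ be the law of $S_t$ given $(Y_t,S_0,\dots,S_{t-k})$, and let $\beta_t^-$ be its law given the same variables without $S_{t-k}$. Then $\beta^-_{t+1}=f(\beta_t,(A_t,O_{t+1}))$, and $\beta^-_t=\beta_t$ for $t<k$. The Bellman equation gives
$$\mathbb E\,r(S_t,A_t)\le\mathbb E\,v^*(\beta_t)-\gamma\,\mathbb E\,v^*(\beta^-_{t+1}).$$
Summing with weights $\gamma^t$, the value of the policy is at most
$$v^*(b)+\sum_{t\ge k}\gamma^t\,\mathbb E\big[v^*(\beta_t)-v^*(\beta^-_t)\big].\tag{10}$$

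For $t\ge k$, let $W$ be the word of the last $k$ letters. By Lemma 1, $\beta_t=f(e_{S_{t-k}},W)$. Conditionally on the trajectory up to time $t-k$, the next $k$ actions follow an ordinary policy. Therefore $\mathbb E\|\beta_t-f(\bar b,W)\|_1\le\phi_k$. Since $\beta_t^-$ is a conditional expectation of $\beta_t$ given variables that determine $W$, Jensen's inequality gives the same bound for $\beta_t^-$. Hence $\mathbb E\|\beta_t-\beta^-_t\|_1\le2\phi_k$.

The function $v^*$ is a supremum of linear functions with coefficients in $[0,H]$, so it is $H/2$-Lipschitz for $\|\cdot\|_1$ on beliefs. The sum in (10) is thus at most $\gamma^kH^2\phi_k$. ∎

### A.2 Proofs of Section 3

**Proof of Lemma 1.** Start from $x=(s_0,u)$ and fix a policy. The probability of a trajectory up to time $t$ is
$$\frac1{P_u(s_0)}\prod_{i=-k+1}^tM_{C_i}(S_{i-1},S_i)$$
if its actions agree with the policy, and zero otherwise. This agreement does not involve $S_{t-k+1},\dots,S_t$. Their conditional law is therefore proportional to the last $k$ factors, so it equals $\pi_{X_t}$.

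Given the information at time $t$, the law of $(S_t,S_{t-k+1},O_{t+1})$ thus depends only on $(X_t,A_t)$. So do the expected reward and the law of $X_{t+1}$. Finally, $\pi_{x_\circ}=b^{\otimes k}$. The states revealed with negative indices are then independent noise, and $V^\star(x_\circ)=z_k(b)$. ∎

**Proof of Lemma 2.** In both the $\ell$-step problem and the auxiliary game, a deterministic strategy maps $(o_1,s_1,\dots,o_{i-1},s_{i-1})$ to $a_i$. Fix a strategy and an outcome $(o_1,s_1,\dots,o_\ell,s_\ell)$. Together they determine $w$.

By telescoping, the marginal probability of $(s_1,\dots,s_\ell)$ under $\pi_x$ is $\pi=\prod_{i\le\ell}\pi^i_x(s_i|s_{i-1})$. Given these states, $s_k$ has law $b'$.

In the $\ell$-step problem, sum the trajectory probabilities of the previous proof over the unrevealed states. The outcome has probability $\pi P_w(b')$, and its contribution to the expected discounted reward of the block is $\pi R_w(b')$. The final window is $(s_\ell,u'w)$.

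In the auxiliary game, the outcome has probability $\pi q(w)$. Moreover,
$$P_w(b')\le\sum_sP_w(s)=|\mathcal S|\,q(w),\tag{11}$$
so every outcome that is possible in the first problem is possible in the second. By (5), each outcome contributes the same amount to both objectives. The two values are equal.

Since $r\in[0,1]$, we have $0\le R_w(b')\le(1-\gamma^\ell)HP_w(b')$. The numerator of (5) therefore lies in $[0,HP_w(b')]$, and (11) bounds the payoff. ∎

**Proof of Lemma 3.** Write $m=|\mathcal A|$ and $\rho=2\log_2m\ge2$. For independent random variables $\zeta_\nu$, symmetrization, Khintchine's inequality and Minkowski's inequality in $L^{\rho/2}$ give the standard bound
$$\Big\|\sum_\nu(\zeta_\nu-\mathbb E\zeta_\nu)\Big\|_\rho\le2\sqrt\rho\,\Big(\sum_\nu\|\zeta_\nu\|_\rho^2\Big)^{1/2}.\tag{12}$$
Let $F(y)$ be the value of position $y$. We prove by induction on the number $t$ of remaining stages that
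$$\|Z_i(y)-F(y)\|_\rho\le BK^t2^{-i}\qquad\text{for all }i\ge0.\tag{13}$$
This is clear when $i=0$ or $t=0$. Otherwise, put $E=BK^{t-1}$. Let $\Sigma_a$ be the double sum in (6), and let $y'$ be a random successor of $y$ under $a$.

The expectations in (6) telescope to $\mathbb E\Sigma_a=\mathbb EZ_i(y')$, which is within $E2^{-i}$ of $\mathbb EF(y')$. The brackets in (6) are independent, and those of level $j$ have norm at most $E2^{-j}+E2^{1-j}=3E2^{-j}$. By (12),
$$\|\Sigma_a-\mathbb E\Sigma_a\|_\rho\le2\sqrt\rho\,\Big(\sum_{j=1}^i5^{j-i}\cdot9E^24^{-j}\Big)^{1/2}\le6\sqrt{5\rho}\,E2^{-i},$$
where we used $\sum_{n\ge0}(4/5)^n=5$. Taking the maximum over $m$ actions multiplies the bound on the $L^\rho$ error by at most $m^{1/\rho}=\sqrt2$. As $\sqrt2\,(1+6\sqrt{5\rho})\le K$, this proves (13).

At the initial position, (13) gives an error of norm at most $\tau/2$ for $Z_I$. By Markov's inequality, the error exceeds $\tau$ with probability at most $2^{-\rho}\le1/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-G/8}$.

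Finally, computing $Z_i$ with $t$ stages left takes at most $(4m)^t8^i$ calls. Indeed, by induction, the number of calls is at most
$$1+m(4m)^{t-1}\sum_{j=1}^i5^{i-j}(8^j+8^{j-1})\le1+3m(4m)^{t-1}8^i\le(4m)^t8^i.$$
The count follows from $2^I\le4BK^\ell/\tau$ and $4mK^3\le\Lambda$. ∎

### A.3 Proof of Theorem 1

**The recursion is well defined.** Since $d\ell\ge k$, we have $x_\circ\in\mathcal X_0$. Let $x=(s_0,u)\in\mathcal X_j$ and $w\in\mathcal W_j$. The word $u'w$ is the suffix of length $k$ of $uw$, hence a suffix of a word in $\mathcal W_{j-d+1}\cdots\mathcal W_j$. Every window queried by (5) thus belongs to $\mathcal X_{j+1}$.

**Accuracy.** For the analysis, perform the state draws of step 2 and the computations of step 4 for every $x\in\mathcal X$. This does not change the law of the output. The function $\hat V_{j+1}$ is then defined on all of $\mathcal X$ and depends only on the draws of blocks $j+1,\dots,J-1$.

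Fix $r^-\in\mathcal R$, a block $j$ and a window $x$, and condition on these later draws. Then $\hat V_{j+1}$ is a fixed element of $[0,H]^{\mathcal X}$. In the auxiliary game, the states never influence the observations. Drawing the observations first therefore gives the trees of $(j,x)$ exactly the law required by Lemma 3.

Rounding the payoff changes the value of the game by at most $\tau$, and projecting onto $[0,H]$ does not increase the error. By Lemmas 2 and 3,
$$|\hat V_j(x)-(\mathcal T\hat V_{j+1})(x)|\le2\tau\tag{14}$$
except with probability $e^{-G/8}$. The trees of different windows are dependent, but a union bound does not need independence. As $|\mathcal X|\le|\mathcal S|(|\mathcal A||\mathcal O|+1)^k$, inequality (14) holds for all $(r^-,j,x)$ with probability at least $1-\alpha$.

On this event, the value function $V^\star$ for the reward $r^-$ satisfies
$$\|\hat V_j-V^\star\|_\infty\le2\tau+\gamma^\ell\|\hat V_{j+1}-V^\star\|_\infty.$$
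Using $\gamma^J\le e^{-J/H}$, we obtain
$$\|\hat V_0-V^\star\|_\infty\le2J\tau+\gamma^JH\le\varepsilon/4.$$
Replacing $r^-$ by $r$ increases $z_k(b)$ by an amount in $[0,\varepsilon/4]$. With Lemma 1, this proves (7). Proposition 1 and the feasibility of the SMF policy then give (8).

**Running time.** Since $|\mathcal R|\le(4H/\varepsilon+1)^{|\mathcal S||\mathcal A|}$, the numbers $G$, $J$, $B$ and $1/\tau$ are all $N^{O(1)}$. By Lemma 3, one median takes at most $L=\Lambda^\ell N^{O(1)}$ calls. Hence $|\mathcal W_j|\le L$ and $|\mathcal X_j|\le|\mathcal S|L^d$, and the algorithm makes at most $J|\mathcal S|L^{d+1}$ calls. We have $(d+1)\ell\le(1+1/d)k+d+1$ and $\Lambda\le N^{O(1)}$, so this number is $\Lambda^{(1+1/d)k}N^{O(d)}$.

It remains to bound the cost of one call. The kernels and payoffs come from products of at most $2k$ rational matrices, so they are computable in time $N^{O(1)}$. Sampling from the kernels with fair bits takes expected polynomial time. The payoffs are rounded anew in each block. The intermediate values of (6) are thus multiples of $\tau5^{-I\ell}$ of absolute value at most $(2I)^\ell B$, and they have polynomial length. Each call therefore costs $N^{O(1)}$. ∎

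### A.4 Proof of Proposition 2

We adapt the hidden-clause construction of Papadimitriou and Tsitsiklis (1987). Take a formula with $\kappa$ clauses and, after padding, $\nu=\lambda h$ variables split into $h$ groups. The state records the time, a uniformly random clause, and a flag $\sigma\in\{0,1\}$ telling whether this clause is already satisfied. Rewards are earned only at time $h$, after which the process enters a sink. Let $\gamma=h/(h+1)$, so that $\gamma^h>1/3$.

(a) The action at each time $t<h$ assigns one group of variables. The final reward is $\sigma$, and $k=h$. No state is revealed before the assignment is complete. Hence $v^*(b)=z_k(b)$, and this value is $\gamma^h$ times the largest fraction of clauses satisfied by an assignment. With $\varepsilon=1/(3\kappa)$, the output is at least $\gamma^h$ exactly when the formula is satisfiable. The running time would be $2^{(1-\eta)\nu}(\nu+\kappa)^{O(1)}$, contradicting SETH.

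(b) Now each of the first $h$ transitions assigns one group uniformly at random. The values drawn are stored in the new state and emitted as the observation. At time $h$, one action earns $\sigma$ and the other earns $1-1/(2\kappa)$. Take $k=h+1$, so that no state is revealed before this decision. The first action is better only when the observed assignment satisfies every clause. If a fraction $\theta$ of the assignments do so, then
$$v^*(b)=z_k(b)=\gamma^h\Big(1-\frac{1-\theta}{2\kappa}\Big).$$
The accuracy $\varepsilon=2^{-\nu}/(6\kappa)$ has polynomial encoding length and distinguishes $\theta=0$ from $\theta\ge2^{-\nu}$. This again contradicts SETH. ∎

### A.5 Proofs of Section 5.2

**Certificates are upper bounds.** The function $U$ is positively homogeneous and subadditive. Summing (9) over an optimal decomposition of $y$ gives
$$U(y)\ge\sum_sy(s)r(s,a)+\gamma\sum_oU(yM_{(a,o)})\qquad\text{for all }y\ge0,\ a\in\mathcal A.\tag{15}$$
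As $U$ is bounded below on beliefs, iterating (15) along an optimal policy gives $U\ge v^*$. In particular, $\bar v(\xi)\ge v^*(\xi)$ for all $\xi\in\mathcal P$.

**The optimized bound of Krale et al.** Let $\mathcal B_1$ consist of $b$ and the beliefs $f(e_s,c)$, where $c$ is a letter. Their bound is $\max_aQ(b,a)$, where
$$Q(\xi,a)=\sum_s\xi(s)r(s,a)+\gamma\sum_o\max_{a'}U_{a'}(\xi M_{(a,o)})$$
and $U_{a'}$ interpolates $Q(\cdot,a')$ on $\mathcal B_1$. Let $\mathcal P$ consist of $b$ and the one-step successors of $\mathcal B_1$, and set $\bar v=\max_{a'}U_{a'}$. For $\xi\in\mathcal P$, take an optimal decomposition in $U_a(\xi)$ and expand each $Q$ by the equation above. This decomposes every $\xi M_{(a,o)}$ on $\mathcal P$ and yields (9). Finally, $U(b)\le\bar v(b)\le\max_aQ(b,a)$.

**Proof of Proposition 3.** The initial state is known. The first transition draws a hidden index $i$ uniformly in $\{1,\dots,k\}$. At each time $t=1,\dots,k$, a fresh uniform symbol $y_t\in\{1,\dots,D\}$ is drawn and observed. The state is $(t,i,y_t,y')$, where $y'=y_i$ if $t\ge i$ and $y'$ is blank otherwise.

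At time $k+1$, the state is $(i,j)$, with $j$ uniform among the other indices, and the observation is the unordered pair $\{i,j\}$. The first action then earns $1$ if $i<j$, and the second earns $1$ if $i>j$. The process next enters a sink. All other rewards are zero.

The symbols are independent of $i$, and both orders of the observed pair are equally likely. With delay $k+1$, only $S_0$ is revealed before the decision, so $z_{k+1}(b)=v^*(b)=\gamma^{k+1}/2$. With delay $k$, the state $S_1$ reveals $i$ in time, so $z_k(b)=\gamma^{k+1}$. Proposition 1 gives the claim on $\tilde z^T_{\rm R^c}$.

After the symbols $y=(y_1,\dots,y_k)$, the belief $b_y$ is uniform on the $k$ states $(k,i,y_k,y_i)$. A decomposition of $b_y$ can only use points supported in this set. A point with more than $k/4$ states in its support is usable only if $y$ takes prescribed values in more than $k/4$ coordinates. This has probability at most $D^{-k/4}$. If $|\mathcal P|\le D^{k/4}/2$, then with probability at least $1/2$ every usable point has support of size at most $k/4$.

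From such a point $\xi$, guess that $i$ is an element of the observed pair that occurs in the support of $\xi$. The guess is correct whenever $j$ does not occur there, which has probability at least $1-\frac{k/4-1}{k-1}\ge\frac34$. Hence $\bar v(\xi)\ge v^*(\xi)\ge\frac34\gamma$.

It follows that $U(b_y)\ge\frac34\gamma$ with probability at least $1/2$, while $U(b_y)\ge v^*(b_y)=\gamma/2$ always. Applying (15) $k$ times gives
$$U(b)\ge\gamma^k\,\mathbb E\,U(b_y)\ge\tfrac58\gamma^{k+1}=\tfrac54v^*(b).\qquad∎$$
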